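\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\Mr}{\mathcal{M}_{\mathbf{r}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\fl}[1]{^{\langle #1\rangle}}

\title{A short derivation of the Riemannian Hessian\\ for tensors with fixed tensor-train rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensors of a prescribed tensor-train (TT) rank form a smooth manifold, and Newton-type methods on that manifold need its Riemannian Hessian. The difficult part of the Hessian is a correction term involving the derivative of the tangent projector. For tensors of order $d$, Psenka and Boumal split this term into $d^2$ pieces and found a formula for each by differentiating the components of the projector. We prove the same formulas without computing those derivatives. One application of the product rule to an orthogonality relation gives all $d^2$ pieces, and the three terms it produces account for the cases below, on and above the diagonal. The complexity bounds follow from the same expression. For mode sizes at most $n$ and ranks at most $r$, the bound for the cross-terms drops from $O(d^2nr^3)$ to $O(dnr^3)$ operations.
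\end{abstract}

\section{Introduction}

A tensor of size $n_1\times\cdots\times n_d$ has too many entries to store when $d$ is large. The tensor train (TT) format~\cite{oseledets} replaces it by $d$ small factors, much as a low-rank matrix is replaced by two. This leads to optimization problems over
\[
  \Mr=\{X\in\reals^{n_1\times\cdots\times n_d} : \mathrm{rank}_{\mathrm{TT}}(X)=\mathbf r\},
\]
which is a smooth manifold~\cite{holtz}, so that Riemannian methods~\cite{ams} apply.

Psenka and Boumal~\cite[Thms.~2 and~3]{pb} obtained explicit, efficiently computable formulas for the correction term in the Riemannian Hessian on $\Mr$. Their proof first differentiates the projectors onto the column and row spaces of each flattening. The row space basis comes from an orthogonalization, and its derivative is handled by decomposing a tangent vector of a Stiefel manifold. They then assemble the derivative of each component of the tangent projector, compose it with another component, and cancel terms in a separate calculation for each case. Two dedicated algorithms support the operation counts.

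We know of no other proof of these formulas. In related work, Haegeman et al.~\cite{haegeman} compute the curvature of the manifold of uniform matrix product states. Novikov et al.~\cite{novikov} use automatic differentiation on $\Mr$ to evaluate the Hessian with the correction term omitted. Le et al.~\cite{le} propagate derivatives through a tensor network to get Hessian-vector products with respect to its parameters.

In this paper we give a shorter proof of both theorems of Psenka and Boumal. Instead of differentiating a formula for the projector, we differentiate a linear equation that it satisfies, eq.~\eqref{eq:key} below. The coefficients of that equation are polynomials in the factors of $X$. Hence the orthogonalized row basis and the row and column projectors never need to be differentiated, and diagonal terms and cross-terms come from the same calculation. The argument also removes a factor $d$ from the cost of the cross-terms.

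Differentiating an orthogonality relation is a classical device: it gives the Weingarten equation, and it is used for projectors by Golub and Pereyra~\cite{golub}. The closest step in~\cite{pb} differentiates $\calP_X^i\calP_X^j=0$, which trades one projector derivative for another. We also follow~\cite{pb} in moving along a curve of left-orthogonal cores and in using the first identity of Lemma~\ref{lem:orth}; both are justified again here. Our operation counts use the standard forward mode of automatic differentiation~\cite{griewank}, of which the two algorithms of~\cite{pb} can be seen as instances. We take as known only the first-order geometry of $\Mr$ recalled in the next two sections, which is needed to state the theorems.

\section{Tensor train format}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The \emph{flattening} $Z\fl{k}$ of a tensor $Z$ is the matrix with row index $(i_1,\dots,i_k)$ and column index $(i_{k+1},\dots,i_d)$, both in colexicographic order. The TT-rank of $Z$ lists the ranks of $Z\fl{1},\dots,Z\fl{d-1}$.

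A \emph{TT decomposition} of size $\mathbf r=(r_1,\dots,r_{d-1})$ writes a tensor as
\[
  A(i_1,\dots,i_d)=A_1(i_1)\cdots A_d(i_d),\qquad A_k(i_k)\in\reals^{r_{k-1}\times r_k},\quad r_0=r_d=1 .
\]
The $A_k$ are the \emph{cores}, and $A_k^L$ is the matrix that stacks $A_k(1),\dots,A_k(n_k)$ vertically. The \emph{interface matrices} $A_{\le k}$ and $A_{>k}$ have rows $A_1(i_1)\cdots A_k(i_k)$ and $(A_{k+1}(i_{k+1})\cdots A_d(i_d))^\top$, respectively. Empty products equal $1$, and $A_{<k}=A_{\le k-1}$. Comparing entries gives
\begin{equation}\label{eq:interface}
  A\fl{k}=A_{\le k}A_{>k}^\top,\qquad A_{\le k}=(I_{n_k}\otimes A_{<k})A_k^L .
\end{equation}
Therefore any two decompositions satisfy
\begin{equation}\label{eq:gram}
  A_{\le k}^\top B_{\le k}=(A_k^L)^\top\bigl(I_{n_k}\otimes A_{<k}^\top B_{<k}\bigr)B_k^L .
\end{equation}

\section{Smooth manifold structure}

The following facts are standard; see \cite{holtz,lubich}, \cite[Ch.~4]{steinlechner} and \cite[\S9.3]{uv}. Put $n=\max_k n_k$ and $r=\max_k r_k$.

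The set $\Mr$ is an embedded submanifold of $\reals^{n_1\times\cdots\times n_d}$, and we give it the Euclidean metric. Each $X\in\Mr$ has a decomposition $U_1,\dots,U_d$ of size $\mathbf r$ that is \emph{left-orthogonal}, meaning $(U_k^L)^\top U_k^L=I$ for $k<d$. We denote its interface matrices by $X_{\le k}$ and $X_{>k}$. By~\eqref{eq:gram}, $X_{\le k}^\top X_{\le k}=I$ for $k<d$. A sweep of QR factorizations, costing $O(dnr^3)$ operations, gives a second decomposition $\Ut_1,\dots,\Ut_d$ of $X$ and invertible matrices $R_k$ with
\[
  \Xt_{>k}^\top\Xt_{>k}=I,\qquad X_{>k}=\Xt_{>k}R_k,\qquad R_d=1,
\]
where $\Xt_{>k}$ is the interface matrix of the second decomposition.

Each tangent vector $V\in\T_X\Mr$ has the form
\[
  V(i_1,\dots,i_d)=\sum_{k=1}^d U_1(i_1)\cdots\delta V_k(i_k)\cdots U_d(i_d),
  \qquad (U_k^L)^\top\delta V_k^L=0\ \text{ for } k<d .
\]
The \emph{variational interface matrices} $V_{<k}$ and $V_{>k}$ of~\cite{pb} are the derivatives of $X_{<k}$ and $X_{>k}$, as polynomials in the cores, in the direction $(\delta V_1,\dots,\delta V_d)$. We abbreviate
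\[
  L_k=I_{n_k}\otimes X_{<k},\qquad \dot L_k=I_{n_k}\otimes V_{<k},\qquad
  \Pi_k=I-U_k^L(U_k^L)^\top\ \ (k<d),\qquad \Pi_d=I .
\]
In particular, $L_k^\top L_k=I$ for all $k\in[d]$.

\paragraph{The components of the tangent projector.}
The orthogonal projector onto $\T_X\Mr$ is $\calP_X=\calP_X^1+\cdots+\calP_X^d$, where $Y^k=\calP_X^kZ$ is defined by
\begin{equation}\label{eq:proj}
  (Y^k)\fl{k}=L_k\,\delta Y_k^L\,\Xt_{>k}^\top,\qquad
  \delta Y_k^L=\Pi_kL_k^\top Z\fl{k}\Xt_{>k}.
\end{equation}
Thus $Y^k$ has cores $U_1,\dots,U_{k-1},\delta Y_k,\Ut_{k+1},\dots,\Ut_d$, and $Y^k_{\le i}$, $Y^k_{>i}$ denote the interface matrices of these cores. To \emph{compute} a tangent vector means to compute its $d$ small matrices in the representation~\eqref{eq:proj}. For $V$ these are $\delta V_k^LR_k^\top$, so passing between the two representations costs $O(dnr^3)$ operations.

Each $\calP_X^k$ is a smooth function of $X$ alone. Indeed, $L_k\Pi_kL_k^\top=I\otimes X_{<k}X_{<k}^\top-X_{\le k}X_{\le k}^\top$, with the last term absent if $k=d$. For $k<d$, the matrices $X_{\le k}X_{\le k}^\top$ and $\Xt_{>k}\Xt_{>k}^\top$ are the orthogonal projectors onto the column and row spaces of $X\fl{k}$, whose rank is constant on $\Mr$.

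\section{Riemannian Hessian}

If $f$ is the restriction to $\Mr$ of a smooth function $\bar f$, then~\cite{amt}
\[
  \mathrm{Hess}f(X)[V]=\calP_X\,\partial^2\bar f(X)[V]+\calP_X(\D_V\calP_X)Z,\qquad Z=\partial\bar f(X),
\]
where $\D_V$ is the derivative with respect to $X$ along $V$. The second summand is the correction term. It splits into diagonal terms and cross-terms:
\begin{equation}\label{eq:split}
  \calP_X(\D_V\calP_X)Z=\sum_{k}\calP_X^k(\D_V\calP_X^k)Z+\sum_{i\ne j}\calP_X^i(\D_V\calP_X^j)Z .
\end{equation}
From now on, $X\in\Mr$, $V\in\T_X\Mr$ and $Z\in\reals^{n_1\times\cdots\times n_d}$ are arbitrary.

The cost of working with $Z$ depends on its structure. Suppose the \emph{contractions}
\[
  G_k(Z)=L_k^\top Z\fl{k}X_{>k},\qquad k\in[d],
\]
viewed as polynomials in the entries of $U_1,\dots,U_d$, can be evaluated by a fixed sequence of $\kappa(Z)$ additions, subtractions and multiplications. Since $\delta Y_k^L=\Pi_kG_k(Z)R_k^{-1}$, computing $\calP_XZ$ in this way takes $\kappa(Z)+O(dnr^3)$ operations.

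The next two theorems are Theorems~2 and~3 of~\cite{pb}, with sharper statements about cost.\footnote{We fix two misprints in the formulas of~\cite{pb}: a missing transpose in the second diagonal summand, and $U_k$ in place of $U_i$ in the case $j<i<d$.}

\begin{theorem}[Diagonal terms]\label{thm:diag}
For $k<d$,
\begin{align*}
  \bigl(\calP_X^k(\D_V\calP_X^k)Z\bigr)\fl{k}
  =L_k\Bigl[\,&\Pi_k\dot L_k^\top Z\fl{k}\Xt_{>k}-\delta V_k^L(U_k^L)^\top L_k^\top Z\fl{k}\Xt_{>k}\\
  &+\Pi_kL_k^\top Z\fl{k}\bigl(I-\Xt_{>k}\Xt_{>k}^\top\bigr)V_{>k}R_k^{-1}\Bigr]\Xt_{>k}^\top ,
\end{align*}
and $\bigl(\calP_X^d(\D_V\calP_X^d)Z\bigr)\fl{d}=L_d\dot L_d^\top Z\fl{d}$. The first sum in~\eqref{eq:split}, together with the cores of $Y^1,\dots,Y^d$, can be computed in $4\kappa(Z)+O(dnr^3)$ operations.
\end{theorem}

So the first sum costs about as much as $\calP_XZ$. Appendix~\ref{app:cost} bounds $\kappa(Z)$ for full, sparse and low TT-rank tensors.

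\begin{theorem}[Cross-terms]\label{thm:cross}
With $Y^j=\calP_X^jZ$,
\[
  \bigl(\calP_X^i(\D_V\calP_X^j)Z\bigr)\fl{i}=
  \begin{cases}
    L_i\,\delta V_i^L(Y^j_{>i})^\top\Xt_{>i}\Xt_{>i}^\top & \text{if } i<j,\\[2pt]
    -L_i\Pi_i\dot L_i^\top Y^j_{\le i}\Xt_{>i}^\top & \text{if } j<i<d,\\[2pt]
    -L_d\dot L_d^\top Y^j_{\le d} & \text{if } j<i=d.
  \end{cases}
\]
From the cores of $Y^1,\dots,Y^d$, the second sum in~\eqref{eq:split} can be computed in $O(dnr^3)$ operations.
\end{theorem}

All five formulas are cases of a single one. For a tensor $N$ and $i<d$, define
\begin{equation}\label{eq:H}
  H_i(N)=\Pi_i\dot L_i^\top N\fl{i}\Xt_{>i}
  \;-\;\delta V_i^L(U_i^L)^\top L_i^\top N\fl{i}\Xt_{>i}
  \;+\;\Pi_iL_i^\top N\fl{i}V_{>i}R_i^{-1}.
\end{equation}
For $i=d$ keep only the first term, so that $H_d(N)=\dot L_d^\top N\fl{d}$. Let $\delta_{ij}$ be the Kronecker symbol.

\begin{proposition}\label{prop:all}
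For all $i,j\in[d]$,
\[
  \bigl(\calP_X^i(\D_V\calP_X^j)Z\bigr)\fl{i}=L_i\,H_i(\delta_{ij}Z-Y^j)\,\Xt_{>i}^\top .
\]
\end{proposition}

Appendix~\ref{app:tt} contains the one lemma we need. Appendix~\ref{app:corr} proves the proposition and the formulas, and Appendix~\ref{app:cost} proves the operation counts.

\appendix

\section{Proofs for the tensor train format}\label{app:tt}

Applying~\eqref{eq:interface} to the cores of $Y^j$ gives
\begin{equation}\label{eq:cases}
  (Y^j)\fl{i}=
  \begin{cases}
    Y^j_{\le i}\,\Xt_{>i}^\top & \text{if } j<i,\\
    L_i\,\delta Y_i^L\,\Xt_{>i}^\top & \text{if } j=i,\\
    L_i\,U_i^L\,(Y^j_{>i})^\top & \text{if } j>i.
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:orth}
For $i\in[d]$ we have $L_i^\top\dot L_i=0$, and $L_i^\top Y^j_{\le i}=0$ whenever $j<i$.
\end{lemma}

\begin{proof}
Let $j<i$, and let $B$ be any decomposition that begins $U_1,\dots,U_{j-1},B_j$ with $(U_j^L)^\top B_j^L=0$. By~\eqref{eq:gram}, $X_{\le k}^\top B_{\le k}$ vanishes for $k=j$, and then for every larger $k$. Hence $X_{<i}^\top B_{<i}=0$. By the product rule, $V_{<i}$ is a sum of such matrices $B_{<i}$, with $B_j=\delta V_j$. This gives the first identity. Taking $B=Y^j$ gives $L_i^\top Y^j_{\le i}=(I\otimes X_{<i}^\top Y^j_{<i})\Ut_i^L=0$.
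\end{proof}

\section{Proofs for the correction term}\label{app:corr}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Put $N=\delta_{ij}Z-\calP_X^jZ$. By~\eqref{eq:cases},
\begin{equation}\label{eq:key}
  \Pi_i\,L_i^\top\,N\fl{i}\,X_{>i}=0 .
\end{equation}
For $j<i$ this is Lemma~\ref{lem:orth}. For $j>i$ it holds because $\Pi_iU_i^L=0$. For $j=i$, the tensors $Z$ and $Y^i$ both contribute $\delta Y_i^LR_i$.

Now keep $Z$ fixed and move the cores along
\[
  U_k^L(t)=(U_k^L+t\,\delta V_k^L)\bigl(I+t^2(\delta V_k^L)^\top\delta V_k^L\bigr)^{-1/2}\ \ (k<d),
  \qquad U_d^L(t)=U_d^L+t\,\delta V_d^L .
\]
These cores are left-orthogonal and have initial velocities $\delta V_k$, so their tensor $X(t)$ has initial velocity $V$. The rank of $X(t)\fl{k}$ is at most $r_k$ by~\eqref{eq:interface}, and at least $r_k$ for small $t$ by lower semicontinuity. So for small $t$ we have $X(t)\in\Mr$, and~\eqref{eq:key} holds at $X(t)$. Differentiate it at $t=0$, using $\dot N=-(\D_V\calP_X^j)Z$:
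\[
  \Pi_iL_i^\top\bigl((\D_V\calP_X^j)Z\bigr)\fl{i}X_{>i}
  =\Pi_i\dot L_i^\top N\fl{i}X_{>i}+\dot\Pi_iL_i^\top N\fl{i}X_{>i}+\Pi_iL_i^\top N\fl{i}V_{>i}.
\]
Multiply by $\Pi_i$ on the left and by $R_i^{-1}$ on the right. By~\eqref{eq:proj}, the left side becomes the small matrix that represents $\calP_X^i(\D_V\calP_X^j)Z$. The right side becomes $H_i(N)$, because
\[
  \Pi_i\dot\Pi_i=-\Pi_i\bigl(\delta V_i^L(U_i^L)^\top+U_i^L(\delta V_i^L)^\top\bigr)=-\delta V_i^L(U_i^L)^\top\quad\text{for } i<d,
\]
while $\dot\Pi_d=0$ and $V_{>d}=0$.
\end{proof}

\begin{proof}[Proof of the formulas in Theorems~\ref{thm:diag} and~\ref{thm:cross}]
Substitute~\eqref{eq:cases} into~\eqref{eq:H}. By Lemma~\ref{lem:orth}, the last two terms vanish if $j<i$, and the first vanishes if $j\ge i$. For $i<d$, the second term also vanishes if $j=i$, since $(U_i^L)^\top\delta Y_i^L=0$, and the third vanishes if $j>i$, since $\Pi_iU_i^L=0$. One term is left in each case:
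\begin{equation}\label{eq:HY}
  H_i(Y^j)=
  \begin{cases}
    \Pi_i\dot L_i^\top Y^j_{\le i} & \text{if } j<i,\\
    \delta Y_i^L\,\Xt_{>i}^\top V_{>i}R_i^{-1} & \text{if } j=i \quad(\text{this is zero for } i=d),\\
    -\delta V_i^L(Y^j_{>i})^\top\Xt_{>i} & \text{if } j>i.
  \end{cases}
\end{equation}
For $j\ne i$, the middle factor in Proposition~\ref{prop:all} is $-H_i(Y^j)$, which gives Theorem~\ref{thm:cross}. For $j=i$ it is $H_i(Z)-H_i(Y^i)$, which gives Theorem~\ref{thm:diag} because $\delta Y_i^L=\Pi_iL_i^\top Z\fl{i}\Xt_{>i}$.
\end{proof}

\section{Computational complexity analysis}\label{app:cost}

\subsection{Cost of the contractions}

We recall the usual ways of evaluating $G_1(Z),\dots,G_d(Z)$. None of them uses orthogonality of the cores.

\emph{Low TT-rank.} If $Z$ has a decomposition with sizes at most $s$, then~\eqref{eq:interface} gives
\[
  G_k(Z)=(I\otimes X_{<k}^\top Z_{<k})\,Z_k^L\,(Z_{>k}^\top X_{>k}).
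\]
The two products of interface matrices are obtained, for all $k$, from~\eqref{eq:gram} and its mirror image
\begin{equation}\label{eq:mirror}
  A_{>k-1}^\top B_{>k-1}=\sum_{a=1}^{n_k}A_k(a)\,(A_{>k}^\top B_{>k})\,B_k(a)^\top .
\end{equation}
Hence $\kappa(Z)=O(dnrs(r+s))$.

\emph{Sparse.} A nonzero entry $z=Z(i_1,\dots,i_d)$ adds
\[
  z\,\bigl(U_1(i_1)\cdots U_{k-1}(i_{k-1})\bigr)^\top\bigl(U_{k+1}(i_{k+1})\cdots U_d(i_d)\bigr)^\top
\]
to block $i_k$ of $G_k(Z)$. All partial products for one entry cost $O(dr^2)$. With $m$ nonzero entries, $\kappa(Z)=O(dmr^2)$.

\emph{Full.} Let $M_k=L_k^\top Z\fl{k}$, so that $M_1=Z\fl{1}$. Then $M_{k+1}$ is a reshaping of $(U_k^L)^\top M_k$, and $G_k(Z)=M_kX_{>k}$. Forming the $X_{>k}$ from right to left gives $\kappa(Z)=O\bigl(\sum_k r_{k-1}r_k\,n_k\cdots n_d\bigr)$.

\subsection{Cost of the diagonal terms and cross-terms}

\begin{proof}[Proof of the operation counts in Theorems~\ref{thm:diag} and~\ref{thm:cross}]
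Fix a tensor $N$ and treat the data describing it as constants. While evaluating the $G_k(N)$, carry with every intermediate value its derivative in the direction $(\delta V_1,\dots,\delta V_d)$. By the sum and product rules, each operation becomes at most four. So $4\kappa(N)$ operations yield all the $G_k(N)$ and their derivatives $\dot G_k(N)=\dot L_k^\top N\fl{k}X_{>k}+L_k^\top N\fl{k}V_{>k}$. Definition~\eqref{eq:H} reads
\[
  H_k(N)=\bigl(\Pi_k\dot G_k(N)-\delta V_k^L(U_k^L)^\top G_k(N)\bigr)R_k^{-1}\ \ (k<d),\qquad H_d(N)=\dot G_d(N).
\]
If we apply $\Pi_k$ and $\delta V_k^L(U_k^L)^\top$ in factored form, then $H_1(N),\dots,H_d(N)$ cost $4\kappa(N)+O(dnr^3)$ operations in total.

Put $Y=Y^1+\cdots+Y^d$. By Proposition~\ref{prop:all} and the linearity of $H_k$, the two sums in~\eqref{eq:split} are represented, respectively, by the small matrices
\[
  H_k(Z)-H_k(Y^k)\qquad\text{and}\qquad H_k(Y^k)-H_k(Y),\qquad k\in[d].
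\]
The $H_k(Z)$ cost $4\kappa(Z)+O(dnr^3)$, and the $\delta Y_k^L=\Pi_kG_k(Z)R_k^{-1}$ come with them.

By~\eqref{eq:HY}, the $H_k(Y^k)$ require only the $\delta Y_k^L$ and the products $\Xt_{>k}^\top V_{>k}$. These products are the derivatives of $\Xt_{>k}^\top X_{>k}$ with $\Xt_{>k}$ held fixed, so carrying derivatives through~\eqref{eq:mirror} gives all of them in $O(dnr^3)$ operations.

Finally, $Y$ has the usual decomposition of a tangent vector, with sizes at most $2r$:
\[
  Y(i_1,\dots,i_d)=\begin{pmatrix}1&0\end{pmatrix}
  \begin{pmatrix}U_1(i_1)&\delta Y_1(i_1)\\0&\Ut_1(i_1)\end{pmatrix}\cdots
  \begin{pmatrix}U_d(i_d)&\delta Y_d(i_d)\\0&\Ut_d(i_d)\end{pmatrix}
  \begin{pmatrix}0\\1\end{pmatrix}.
\]
Thus $\kappa(Y)=O(dnr^3)$, and the $H_k(Y)$ also cost $O(dnr^3)$ operations.
\end{proof}

\end{document}
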